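# Optimal Accuracy of Summary Statistics for Reproducing Integrative Quantile Regression with an Unknown Set of Homogeneous Effects

Claude

*Autonomous unpublished manuscript*

**Abstract:** Integrative quantile regression replaces the records of each source by a summary, and is judged against a benchmark computed from all individual-level data. We determine how closely a one-round summary of given length can reproduce this benchmark. There is a fixed number of sources, each with $n$ subjects and $p\le n^{\iota}$ covariates, $\iota<1/4$. The covariates are bounded and sub-Gaussian, and the conditional densities are Lipschitz. A fixed number $d$ of effects are homogeneous, the others are detectably heterogeneous, and no source knows which are which. For $d\ge3$ and summaries of $B$ bits, $Cp^2\log n\le B\le cp\sqrt n$, the minimax distance to the benchmark estimator of the homogeneous effects has the exact order
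$$n^{-3/4}\min\{1,\ p^{1/2}B^{-1/(2d)}\}.$$
For $d\le2$ we prove this on a shorter range of $B$. The usual summary, a local fit and its Hessian, attains $n^{-3/4}$. If $d\ge4$ and $p\ge n^{1/(2d-2)}$, no summary of at most $cp\sqrt n$ bits improves on that order. Up to logarithms, this is the length of the raw records near the fitted quantile, whose release reduces the distance to $O_p(p\log n/n)$. The lower bound also holds when $B$ bounds the mutual information between a summary and the records.

**Keywords and phrases:** Communication constraint; Heterogeneous data; Integrative analysis; Minimax lower bound; Quantile regression; Summary statistics.

## 1. Introduction

Institutions that cannot share records often share summaries, and their users want the answer that the pooled records would have given. For least squares this is possible exactly, because a local fit and its Gram matrix determine the local loss up to a constant. For likelihood methods it is possible to first order (Lin and Zeng, 2010). Cai, Liu and Xia (2022) extended the approach to sources that share only some of their coefficients.

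Quantile regression (QR) is harder because its loss has a kink at every record. Volgushev, Chao and Cheng (2019) compared the average of local fits with the pooled fit, and proved lower bounds for that average. Chen and Zhou (2020) used a weighted average. Recent proposals transmit representative points (Li and Wang, 2026) or signed votes (Chang et al., 2026). Yuan, Chen, Wu and Sun, hereafter YCWS, treated sources in which an unknown subset of the effects is homogeneous. Each source sends its fit and an estimated Hessian, and the center replaces each check loss by a quadratic. Their conclusion is that the resulting estimator of the homogeneous effects is as efficient as the individual-level data (ILD) estimator.

That comparison is made on the scale $n^{-1/2}$. It does not say how far apart the two estimators are, or whether a richer summary would bring them closer. The setting of YCWS adds a particular difficulty. Homogeneity is a relation between sources, so no source can tell from its own records which coefficients the center will pool. Its summary must serve every possibility.

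Several lower bounds are related to this question. Duchi et al. (2014) bound the communication needed to attain statistical rates. Arjevani and Shamir (2015) show that one-round minimization of worst-case quadratics needs a number of bits quadratic in the dimension. Both concern messages no longer than a Hessian, which is where our range begins. For a univariate quantile of randomly ordered data, memory of order $\sqrt n$ is a known critical scale (Munro and Paterson, 1980; Guha and McGregor, 2009). In fixed dimension, Bourgain, Lindenstrauss and Milman (1989) and Li, Lin and Woodruff (2023) limit the compression of worst-case $\ell_1$ objectives. We borrow from them the idea of isolating the high frequencies of a sum of ridge functions. Our use of products of covariate signs is related to the work of Kasiviswanathan et al. (2010) on contingency tables. To our knowledge, no earlier result gives the optimal accuracy for reproducing a regression quantile of a random sample.

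We make three contributions. Throughout, the numbers of sources and of homogeneous effects are fixed, $p\le n^\iota$ with $\iota<1/4$, and the regularity conditions of Section 3 hold.

First, the quadratic summary reproduces the benchmark to order $n^{-3/4}$, with no factor of $p$ or $\log n$. The usual uniform argument gives only $(p\log n/n)^{3/4}$.

Second, for $d\ge3$ we find the best accuracy, up to constants, for every length between the orders $p^2\log n$ and $p\sqrt n$. Within this range, the order improves only when $B/p^d\to\infty$.

Third, for $d\ge3$ the error drops by a power of $n$ when the message becomes long enough to contain about $\sqrt n$ records.

Section 2 defines the problem and Section 3 states the results. Section 4 describes the optimal summary, and Section 5 concludes. The proofs are in the Supplementary Material below.

## 2. Integrative QR analysis from summaries

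Fix $\tau\in(0,1)$, $K\ge2$ and $d\ge1$. There are $K$ independent sources. Source $k$ holds a sample $\mathcal D_k$ of $n$ independent copies of $(X,Y)$, where
$$Y=X^T\beta_{0k}+\epsilon,\qquad \Pr(\epsilon<0\mid X)=\tau,$$
and $X\in\mathbb R^p$ has first component 1. The law of $(X,\epsilon)$ may depend on $k$. Let $A$ be the set of coordinates on which $\beta_{01},\dots,\beta_{0K}$ agree, and let $\alpha_0$ be their common subvector. We impose no zero restrictions, so the model describes the analysis after null covariates have been discarded.

Let $\rho_\tau(u)=u(\tau-\mathbb 1\{u<0\})$, and let $L_k(\beta)=\sum_i\rho_\tau(Y_i-X_i^T\beta)$ be the loss of source $k$. The benchmark is the ILD fit with the correct structure,
$$(\hat\alpha_{ILD},\hat\beta_1,\dots,\hat\beta_K)\in\arg\min\Big\{\sum_kL_k(\beta_k):\ \beta_{k,A}=\alpha\text{ for all }k\Big\}.\tag{2.1}$$
The composite penalty of YCWS serves to select this structure, and we omit it. Our results hold for any measurable choice of minimizer.

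In a *protocol of length $B$*, each source sends at most $B$ bits, computed from its own sample and from shared random numbers. The center then returns $\hat\alpha\in\mathbb R^d$. The size $d$ of $A$ is known, but $A$ is not. We measure accuracy by $\|\hat\alpha-\hat\alpha_{ILD}\|$, where $\|\cdot\|$ is the Euclidean or operator norm.

Let $f_k(\cdot\mid x)$ be the conditional density of $\epsilon$, and put
$$V_k=\mathbb E\{f_k(0\mid X)XX^T\},\qquad G_k=\{(V_k^{-1})_{AA}\}^{-1}.$$
The *quadratic summary* consists of a minimizer $\tilde\beta_k$ of $L_k$ and an estimator $\tilde V_k$ of $V_k$. With $\lambda_n=\sqrt{p/n}\,\log n$, the center selects
$$\hat A=\{j:\max_k|\tilde\beta_{kj}-\tilde\beta_{1j}|\le\lambda_n/2\}$$
and forms $\tilde G_k$ from $\tilde V_k$ and $\hat A$. Minimizing the quadratic surrogate of YCWS under this structure gives
$$\hat\alpha_Q=\Big(\sum_k\tilde G_k\Big)^{-1}\sum_k\tilde G_k\tilde\beta_{k,\hat A}.\tag{2.2}$$
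Whenever a step of a protocol is undefined, its output is arbitrary.

## 3. Asymptotic properties

Let $\kappa$ be a constant, sufficiently large in terms of $\tau$. Both $p$ and $B$ may depend on $n$. We use the following conditions.

(C1) Every $f_k(\cdot\mid x)$ is bounded by $\kappa$ and is $\kappa$-Lipschitz.

(C2) In every source, $\|X\|_\infty\le\kappa$, $\mathbb E\exp\{(v^TX)^2/\kappa^2\}\le2$ for unit vectors $v$, and the eigenvalues of $V_k$ are at least $1/\kappa$.

(C3) $\|\beta_{0k}\|_\infty\le1$, $|A|=d$, and $\max_k|\beta_{0kj}-\beta_{01j}|\ge\lambda_n$ for $j\notin A$.

(C4) $d<p\le n^\iota$ for a fixed $\iota<1/4$.

(C5) $B=o\{n^{d/4}/(\log n)^d\}$.

Conditions (C1) and (C2) are close to those of YCWS, with sub-Gaussian projections added. Condition (C3) lets the center identify $A$. Condition (C5) holds automatically when $d\ge3$ and $B\le p\sqrt n$.

Let $\mathcal P_n$ be the class of laws satisfying (C1)–(C3). All $O_p$ statements are uniform over $\mathcal P_n$. Define
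$$h=\min\{1,pB^{-1/d}\},\qquad r_n(B)=n^{-3/4}h^{1/2}.$$

**Theorem 1 (Quadratic Summaries).** *Assume (C1)–(C4). If $\|\tilde V_k-V_k\|=O_p(n^{-1/4})$ for all $k$, then*
$$\|\hat\alpha_Q-\hat\alpha_{ILD}\|=O_p(n^{-3/4}).$$
*For a constant $C_0$, a protocol of length $C_0p^2\log n$ attains this order.*

**Theorem 2 (Lower Bound).** *There is $c_0=c_0(d)\in(0,1)$ with the following property. Assume (C4), (C5) and $1\le B\le c_0p\sqrt n$. Then, for some $c>0$,*
$$\liminf_{n\to\infty}\ \inf\ \sup_{\mathcal P_n}\ \Pr\{\|\hat\alpha-\hat\alpha_{ILD}\|\ge c\,r_n(B)\}\ge c,$$
*where the infimum is over all protocols of length $B$. This remains true if the center is given $A$ and $\mathcal D_2,\dots,\mathcal D_K$, and source 1 may send any randomized message $M$ with mutual information $I(M;\mathcal D_1)$ at most $B$ bits.*

**Theorem 3 (Attainability).** *Assume (C1)–(C5) and $B\ge2C_0p^2\log n$. For every $\eta>0$ there are a constant $C$ and protocols of length $B$ such that*
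$$\limsup_{n\to\infty}\ \sup_{\mathcal P_n}\ \Pr\{\|\hat\alpha-\hat\alpha_{ILD}\|>C\,r_n(B)\}\le\eta .$$

**Theorem 4 (Release of Records).** *Assume (C1)–(C4). A protocol of length $Cp\sqrt n(\log n)^2$, which releases $O(\sqrt n\log n)$ rounded records per source, satisfies*
$$\|\hat\alpha-\hat\alpha_{ILD}\|=O_p(p\log n/n).$$

**Remark 1.** The rate has a simple explanation. When $\alpha$ moves by $h/\sqrt n$, about $h\sqrt n$ residuals change sign. They add noise of order $(h\sqrt n)^{1/2}$ to the score, which moves the fit by $n^{-3/4}h^{1/2}$. Recording the score at this resolution takes $h^{-d}$ numbers for each of about $p^d$ candidate sets. If the sources knew $A$, the proof of Theorem 3 would give the same accuracy with $B/p^d+C_0p^2\log n$ bits.

**Remark 2.** Suppose $d\ge4$ and $n^{1/(2d-2)}\le p\le n^\iota$. Then $r_n(B)=n^{-3/4}$ for every $B\le c_0p\sqrt n$. The summary of YCWS is therefore rate optimal even among polynomially longer summaries. Higher derivatives, extra quantile levels and synthetic points cannot improve its order unless they disclose more than $c_0p\sqrt n$ bits about the records.

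**Remark 3.** For $d\ge3$, the rate at $B=c_0p\sqrt n$ is at least $n^{-3/4}(pn^{-1/4})^{1/3}$. The bound in Theorem 4 equals $n^{-3/4}(pn^{-1/4})\log n$. Increasing the length by a factor of order $(\log n)^2$ thus reduces the error by a power of $n$.

## 4. Table algorithm

We now describe the protocol of Theorem 3. For $a\in\mathbb R^d$, let $\beta_k(a)$ minimize $L_k$ subject to $\beta_A=a$. Let $E_A$ be the $p\times d$ matrix formed by the columns of the identity indexed by $A$. At $\beta_k(a)$, the loss has a subgradient of the form $E_AS_k(a)$. We call $S_k(a)$ the *profile score*. One linear program computes it.

Let $R,C_1\ge2$ be constants depending on $\eta$. If $C_1h>1$, return $\hat\alpha_Q$. Otherwise put $\delta=C_1h/\sqrt n$ and $q=\sqrt{n\delta}$. Draw a shared $U$ uniformly from $[0,1)^d$, and use the grid $\delta(\mathbb Z^d+U)$.

1. Each source sends the quadratic summary of Theorem 1.
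2. For every candidate set $A$ of size $d$, source $k$ evaluates
$$N_k(a)=S_k(a)-n\tilde G_k(a-\tilde\beta_{k,A})$$
at the grid points with $\|a-\tilde\beta_{k,A}\|_\infty\le R/\sqrt n$. Here $\tilde G_k$ is formed for that candidate. The values are rounded to multiples of $q$.
3. The source lists these points along a path of neighboring points. It writes the first value and the successive differences in signed unary code, in units of $q$. Each table is cut off after $\lfloor B/(2p^d)\rfloor$ bits.
4. The center reads the tables for $\hat A$ at the grid point $a^*$ nearest to $\hat\alpha_Q$. It recovers approximations $\hat S_k(a^*)$ and returns
$$\hat\alpha=a^*-\Big(n\sum_k\tilde G_k\Big)^{-1}\sum_k\hat S_k(a^*).$$

## 5. Discussion and concluding remarks

Under our conditions, the quadratic summary leaves a gap of order $n^{-3/4}$ to the ILD estimator. The gap comes from the kinks of the check loss, and ignorance of the homogeneous set makes it expensive to reduce. These results concern agreement with the pooled analysis. They are compatible with first-order efficiency, since the sampling error has the larger order $n^{-1/2}$.

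Some cases are not covered. For $d=1$ and $d=2$, Condition (C5) stops at $B=o(n^{1/4}/\log n)$ and $B=o\{\sqrt n/(\log n)^2\}$, respectively. YCWS allow $K$ and $d$ to grow and $p$ to approach $n^{1/3}$, whereas we fix $K$ and $d$ and stop below $n^{1/4}$. We also locate the drop in Remark 3 only up to a factor of order $(\log n)^2$.

## Supplementary Material

### S1. Preliminary lemmas

Write $\ell=\log n$, $s=p\ell/n$ and $\zeta=p\ell n^{-1/4}$. By (C4), $\zeta$ decreases at least as fast as a negative power of $n$. Under (C5), $\zeta=o(h)$. Constants $c,C$ may change between lines, and $n$ is large.

When we work within one source, we drop $k$. Put
$$\psi_i(\beta)=\mathbb 1\{Y_i<X_i^T\beta\}-\tau,\quad \Psi(\beta)=\sum_iX_i\psi_i(\beta),\quad\mu(\beta)=\mathbb EX_1\psi_1(\beta),\quad\nu=\Psi-n\mu.$$
By (C1) and (C2), $\mu$ is $C$-Lipschitz and
$$\|\mu(\beta)-V(\beta-\beta_0)\|\le C\|\beta-\beta_0\|^2.\tag{S.1}$$
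The matrix $\Gamma=V^{-1}E_AG$ has bounded norm and satisfies
$$\Gamma^TE_A=I,\qquad\Gamma^TV=GE_A^T,\qquad(I-\Gamma E_A^T)V^{-1}E_A=0.\tag{S.2}$$
Define the linearized fits
$$\beta^\circ=\beta_0-V^{-1}\nu(\beta_0)/n,\qquad\alpha^\circ=\Big(\sum_kG_k\Big)^{-1}\sum_kG_k\beta^\circ_{k,A}.$$

**Lemma 1.** *On an event $\mathcal E$ of probability $1-O(n^{-10})$, the following hold in every source. We have $\|\nu(\beta_0)\|\le Cn\sqrt s$. For all unit $v$ and all $\beta,\beta'$ within distance 1 of $\beta_0$,*
$$\|\nu(\beta)-\nu(\beta')\|\le Cn\big(\sqrt{s\|\beta-\beta'\|}+s\big),\tag{S.3}$$
$$\sum_i|v^TX_i|\,\mathbb 1\{(Y_i-X_i^T\beta)(Y_i-X_i^T\beta')\le0\}\le Cn(\|\beta-\beta'\|+s).\tag{S.4}$$

*Proof.* The first claim is Hoeffding's inequality in each coordinate.

Take $\beta,\beta'$ in an $n^{-2}$-net of the ball and $v$ in a $1/2$-net of the sphere. There are at most $e^{Cp\ell}$ such triples. Let $O_i$ be the event that $Y_i$ lies within $1/n$ of the interval between $X_i^T\beta$ and $X_i^T\beta'$. For integers $j\ge1$,
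$$\mathbb E|v^TX_i|^j\mathbb 1_{O_i}\le j!\,C^j(\|\beta-\beta'\|+1/n).$$
Bernstein's inequality and a union bound give (S.3) on the net, and (S.4) on the net with indicators $\mathbb 1_{O_i}$. Passing to all $v$ costs a factor 2.

Moving $\beta$ to the net changes each $X_i^T\beta$ by at most $1/n$, so (S.4) holds everywhere. By (S.4), this move changes $\Psi$ by $O(ns)$, so (S.3) holds everywhere too. ∎

A superscript $D$ means that a set $D$ of at most two records has been deleted from one source. Fits after deletion are chosen as functions of the remaining records.

**Lemma 2.** *On $\mathcal E$, the following hold for all choices of minimizers and subgradients, and for all $a,a'$ within a fixed multiple of $\sqrt s$ of $\alpha_0$.*

*(i) The fits $\tilde\beta$, $\hat\beta$ and $\beta(a)$, with or without deletion, are within $C\sqrt s$ of $\beta_0$.*

*(ii) The vectors $\beta^D(a)-\beta(a')-\Gamma(a-a')$ and $n^{-1}\{S^D(a)-S(a')\}-G(a-a')$ have norm at most $C(\sqrt{s\|a-a'\|}+s)$.*

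*(iii) Deletion moves $\tilde\beta_A$ and $\hat\alpha_{ILD}$ by at most $Cs$.*

*(iv) The vectors $\beta(a)-\beta^\circ-\Gamma(a-\beta_A^\circ)$, $\tilde\beta-\beta^\circ$ and $\hat\alpha_{ILD}-\alpha^\circ$ have norm at most $Cs^{3/4}$.*

*Proof.* By (S.4) with $\beta=\beta'$, every subgradient of $L$ or $L^D$ at $\beta$ is $\Psi(\beta)+O(ns)$. Let $g,g'$ be such subgradients at points $\beta,\beta'$ within any fixed multiple of $\sqrt s$ of $\beta_0$. Then (S.1) and (S.3) give
$$\|g-g'-nV(\beta-\beta')\|\le Cn\big(\sqrt{s\|\beta-\beta'\|}+s\big).\tag{S.5}$$
Taking $\beta'=\beta_0$ gives
$$g=nV(\beta-\beta^\circ)+O(ns^{3/4}).\tag{S.6}$$

Each problem in (i) has a feasible point within $C\sqrt s$ of the truth. Consider the feasible sphere about that point whose radius is a large multiple of $\sqrt s$. By (S.6), the outward derivative of the objective is positive on this sphere. Convexity proves (i).

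Next use (S.5) with $g=E_AS^D(a)$ and $g'=E_AS(a')$, and put $x=\beta^D(a)-\beta(a')$. Multiplying by $(I-\Gamma E_A^T)V^{-1}$ and using (S.2) gives
$$\|x-\Gamma(a-a')\|\le C(\sqrt{s\|x\|}+s).$$
Hence $\|x\|\le C(\|a-a'\|+s)$, and the first part of (ii) follows. Multiplying by $\Gamma^T$ instead gives the second part.

For suitable subgradients, the optimality conditions are
$$S_k(\tilde\beta_{k,A})=0,\qquad\sum_kS_k(\hat\alpha_{ILD})=0,\tag{S.7}$$
and likewise after deletion. With (ii), they show that the displacement $x$ in (iii) obeys $\|x\|\le C(\sqrt{s\|x\|}+s)$. This proves (iii). For (iv), apply the same two multiplications to (S.6) and use (S.7). ∎

The bound (S.3) loses a factor $\sqrt{p\ell}$ because it is uniform. We remove this factor at the points we need by a leave-two-out variance calculation, in the style of Rogers and Wagner (1978). From now on, $\mathcal E$ may be reduced by events of probability $O(n^{-10})$.

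Call a statistic $b\in\mathbb R^p$ *stable* for a source if there are statistics $b^D$, $1\le|D|\le2$, not depending on the records $D$ of that source, such that on $\mathcal E$
$$\|b^D-b\|\le Cs,\qquad\Big\|\sum_iX_i\{\psi_i(b)-\psi_i(b^i)\}\Big\|\le Cns.$$

**Lemma 3.** *If $b$ and $b'$ are stable and $v$ is a fixed unit vector, then*
$$\mathbb E\big[|v^T\{\nu(b)-\nu(b')\}|^2\mathbb 1_{\mathcal E}\big]\le Cn\,\mathbb E(\|b-b'\|\mathbb 1_{\mathcal E})+Cp^2\ell^4.$$

*Proof.* Put $g_i(\beta)=v^T\{X_i\psi_i(\beta)-\mu(\beta)\}$ and $\xi_i=g_i(b^i)-g_i(b'^i)$. On $\mathcal E$,
$$v^T\{\nu(b)-\nu(b')\}=\sum_i\xi_i+O(ns).$$
Given all other records, $\xi_i$ has mean zero and variance at most $C\min(1,\|b^i-b'^i\|)$. The sum $\sum_i\mathbb E\xi_i^2$ therefore obeys the stated bound.

For $i\ne l$, let $\xi_i^l=g_i(b^{il})-g_i(b'^{il})$. This variable does not depend on record $l$, and it is centered given all records other than $i$. Therefore
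$$\mathbb E\xi_i\xi_l=\mathbb E(\xi_i-\xi_i^l)(\xi_l-\xi_l^i).$$
The vector $X_i$ is independent of $b^i-b^{il}$, whose norm is $O(s)$ on $\mathcal E$. By (C2), $|X_i^T(b^i-b^{il})|\le\ell s$ with probability $1-O(n^{-10})$, and likewise for $b'$. With that probability, $|\xi_i-\xi_i^l|\le W_i$, where
$$W_i=|v^TX_i|\big[\mathbb 1\{|Y_i-X_i^Tb^{il}|\le\ell s\}+\mathbb 1\{|Y_i-X_i^Tb'^{il}|\le\ell s\}\big]+Cs.$$
Given the records other than $i$ and $l$, the variables $W_i$ and $W_l$ are independent, with means at most $C\ell s$. All the $\xi$ are bounded by $C\sqrt p$. Hence $|\mathbb E\xi_i\xi_l|\le C\ell^2s^2$, and these terms sum to at most $Cp^2\ell^4$. ∎

**Lemma 4.** *The following statistics are stable.*

*(a) $\beta(a)$, where $a=\tilde\beta_A$, or $a=\hat\alpha_{ILD}+w$ for a nonrandom $w$ with $\|w\|\le\sqrt s$.*

*(b) $b=b_0+n^{-1}\sum_iz(X_i,Y_i)$, where $\|z\|\le C\sqrt p$, $b_0$ depends only on other sources, and $\|b-\beta_0\|\le1/2$ on $\mathcal E$.*

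*Proof.* (a) Recompute $a$ after deleting $D$, and round it to a point $a_D\in s\mathbb Z^d$. Put $b=\beta(a)$ and $b^D=\beta^D(a_D)$. By Lemma 2, $\|b^D-b\|\le Cs$ on $\mathcal E$, and the $a_D$ take only $O(1)$ distinct values there.

We use a familiar sign property of QR. If residual $i$ is nonzero at $\beta(a_i)$, it has the same strict sign at $\beta^i(a_i)$. Otherwise, a short step from the first point toward the second would reduce the loss of record $i$ without increasing $L^i$, contradicting optimality.

Thus $\psi_i(b)\ne\psi_i(b^i)$ implies $(Y_i-X_i^Tb)\{Y_i-X_i^T\beta(a_i)\}\le0$. Apply (S.4) once for each distinct value of $a_i$.

(b) Define $b^D$ by dropping the terms in $D$. Then $|X_i^T(b-b^i)|\le Cp/n\le s$. Apply (S.4) at the two points obtained by changing the intercept of $b$ by $\pm s$. ∎

By (S.1) and (S.2), on $\mathcal E$,
$$S(a)-S(a')-nG(a-a')=\Gamma^T[\nu\{\beta(a)\}-\nu\{\beta(a')\}]+O(ns).$$
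For $a,a'$ as in Lemma 4(a), Lemmas 2 and 3 therefore give
$$\mathbb E\big[\|S(a)-S(a')-nG(a-a')\|^2\mathbb 1_{\mathcal E}\big]\le Cn\,\mathbb E(\|a-a'\|\mathbb 1_{\mathcal E})+Cp^2\ell^4.\tag{S.8}$$
Also, $\mathbb E\|\beta_A^\circ-\alpha_0\|^2\le C/n$ and $s^{3/4}=o(n^{-1/2})$. Lemma 2(iv) then gives
$$\mathbb E(\|\hat\alpha_{ILD}-\tilde\beta_{k,A}\|\mathbb 1_{\mathcal E})\le Cn^{-1/2}.\tag{S.9}$$

### S2. Proof of Theorem 1

On $\mathcal E$, Lemma 2(i) and (C3) give $\hat A=A$. Since $p\ell^2=o(n^{1/4})$, equations (S.7)–(S.9) give
$$n\sum_kG_k(\hat\alpha_{ILD}-\tilde\beta_{k,A})=O_p(n^{1/4}).$$
Replacing $G_k$ by $\tilde G_k$ changes the left side by $O_p(n^{1/4})$. Comparison with (2.2) proves the first claim.

To construct $\tilde V$, compute a QR fit $\check\beta$ from half of the sample. On the other half, average
$$(2u)^{-1}X_iX_i^T\mathbb 1\{|Y_i-X_i^T\check\beta|\le u\},\qquad u=s^{1/3}.$$
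The conditional bias is at most $C(u+\|\check\beta-\beta_0\|)$. Each term and its second moment have norm at most $Cp/u$. Lemma 2(i) and the matrix Bernstein inequality give, with probability $1-O(n^{-10})$,
$$\|\tilde V-V\|\le C(u+\sqrt s+\sqrt{s/u}+s/u)=o(n^{-1/4}).$$
We include this bound in $\mathcal E$. Clip the entries of $\tilde\beta$ and $\tilde V$ to $[-n,n]$ and round them to multiples of $n^{-3}$. This takes $C_0p^2\ell$ bits and has a negligible effect. ∎

### S3. Proof of Theorem 2

**Step 1: the model.** In every source, let $X_{ij}=\sigma_{ij}Z_{ij}$ for $j\ge2$. The $\sigma_{ij}$ are uniform signs. The $Z_{ij}$ are uniform on $[\sqrt{3/7},2\sqrt{3/7}]\subset[1/2,3/2]$. The errors have a Lipschitz density that equals 1 near zero, with $\tau$-quantile zero. All these variables are independent. Then $V_k=I$, $G_k=I$ and $\Gamma_k=E_A$.

Let $J_1,\dots,J_d$ be consecutive blocks of $\{2,\dots,p\}$ of size $p_0=\lfloor(p-1)/d\rfloor\ge p/(4d)$. Draw $A=(j_1,\dots,j_d)$ uniformly from $J_1\times\dots\times J_d$. All coefficients of source 1 equal $1/2$. Those of the other sources equal $1/2$ on $A$ and 1 elsewhere. These laws belong to $\mathcal P_n$, and $\mathcal D_1$ is independent of $A$.

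Include the shared random numbers in $M$. A message of $B$ bits then has $I(M;\mathcal D_1)\le B$ bits, so it suffices to prove the stronger statement. If it fails, a diagonal argument gives a subsequence and protocols with
$$\|\hat\alpha-\hat\alpha_{ILD}\|=o_p\{r_n(B)\}.\tag{S.10}$$
We derive a contradiction.

**Step 2: an accurate protocol predicts the score of source 1.** Put $\omega=p\ell/\sqrt n$ and $\mathcal I=[-\tau\omega,(1-\tau)\omega]$. In source 1 define
$$\beta^*=\beta_{01}-n^{-1}\sum_iX_i\psi_i(\beta_{01})\mathbb 1\{\epsilon_i\notin\mathcal I\}.$$
The summands are centered by the choice of $\mathcal I$. Hence
$$\mathbb E\|\beta^*-\beta_{01}\|^2\le p/n,\qquad\mathbb E\|\beta^*-\beta_1^\circ\|^2\le p\omega/n\le\zeta^2/n.\tag{S.11}$$
Let $\alpha^*=K^{-1}(\beta^*_A+\sum_{k\ge2}\beta^\circ_{k,A})$. Obtain $b_1$ from $\beta^*$, and $b_k$ from $\beta_k^\circ$ for $k\ge2$, by replacing the $A$-block with $\alpha^*$.

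Given $A$, these statistics are stable by Lemma 4(b) and Hoeffding's inequality. Lemma 2(iv) and (S.11) give $\mathbb E(\|\hat\beta_k-b_k\|\mathbb 1_{\mathcal E})\le C\zeta/\sqrt n$. By Lemma 3 and (S.1),
$$S_k(\hat\alpha_{ILD})=\Psi_{k,A}(b_k)+n(\hat\alpha_{ILD}-\alpha^*)+O_p(n^{1/4}\zeta^{1/2}).$$
Summing over $k$ and using $\zeta=o(h)$ gives
$$Kn(\alpha^*-\hat\alpha_{ILD})=\sum_k\Psi_{k,A}(b_k)+o_p(n^{1/4}h^{1/2}).\tag{S.12}$$

Put $t=\sqrt n(\alpha^*-\beta_A^*)$ and, in source 1, $y_i=\sqrt n(Y_i-X_i^T\beta^*)$. The first coordinate of $\Psi_{1,A}(b_1)$ is
$$F(A,t)=\sum_iX_{ij_1}\big[\mathbb 1\{y_i<X_{i,A}^Tt\}-\tau\big].$$
Let $\hat F$ be the first coordinate of $Kn(\alpha^*-\hat\alpha)-\sum_{k\ge2}\Psi_{k,A}(b_k)$. It depends on $\mathcal D_1$ only through $(M,\beta^*)$. Let $\bar F(A,t)$ be its conditional median given $(\mathcal D_1,M,A,t)$.

Under this conditioning, the law of the other sources depends only on $(A,t,\beta^*)$. So the function $\bar F$ can be chosen to depend only on $(M,\beta^*)$. Moreover, $\Pr(|\bar F-F|>x)\le2\Pr(|\hat F-F|>x)$ for all $x$. By (S.10) and (S.12),
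$$\bar F(A,t)-F(A,t)=o_p(n^{1/4}h^{1/2}).\tag{S.13}$$

We have $t=z-(1-1/K)\sqrt n(\beta_A^*-\alpha_0)$, where $z$ is independent of $(\mathcal D_1,M,A)$. The second term is $O_p(1)$. The vector $z$ is a normalized sum of independent copies of a bounded centered vector that has a fixed density on $\mathbb R^d$. Such sums converge in total variation to a nondegenerate normal law (Prokhorov's theorem; see Bally and Caramellino, 2016). The normal density is bounded below on compact sets. Thus (S.13) also holds when $t$ is drawn independently and uniformly from $Q=[-3,3]^d$. We use this law from now on.

**Step 3: free signs.** Condition on the set $\{i:\epsilon_i\in\mathcal I\}$ and on the records outside it. This fixes $\beta^*$. By (S.11), with probability tending to one,
$$\sup_{\|x\|_\infty\le3/2}|x^T(\beta^*-\beta_{01})|+5d/\sqrt n\le\min(\tau,1-\tau)\,\omega.$$
We work on this event.

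Call a record *active* if $|y_i|\le5d$. Every active record has $\epsilon_i\in\mathcal I$, and errors are uniform on $\mathcal I$. So, given the active set, the active records are independent, $X_i$ has its original law, and $y_i$ is uniform on $[-5d,5d]$ independently of $X_i$. Their number is $m=10d\sqrt n\{1+o_p(1)\}$. The contribution of inactive records to $F$ is constant in $t\in Q$.

Let $\sigma$ collect the signs $\sigma_{ij}$ with $i$ active and $j\in J_1$. Let $\mathcal F$ contain the conditioning above, the inactive records, and all $y_i$, $Z_{ij}$ and remaining signs of the active records. Given $\mathcal F$, the vector $\sigma$ is uniform on $\{\pm1\}^{mp_0}$.

**Step 4: a filter.** Let $\theta=\theta_0h$, where the constant $\theta_0\le1/(2d)$ is chosen below. Let $\Delta$ be the forward difference in $t_1$ with step $\theta$. Fix a smooth $\chi$ with $0\le\chi\le1$, supported in $[1/2,2]^d$ and equal to 1 on $[1,3/2]^d$. For a function $g$ on $Q$, define
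$$Tg(t)=\chi(t)\sum_{\pi_2,\dots,\pi_d=\pm1}\pi_2\cdots\pi_d\,\Delta^dg(t_1,\pi_2t_2,\dots,\pi_dt_d).$$
Split each term of $TF$ into its even and odd parts in $\sigma_{ij_1}$. This gives $TF=F_0+\mathbf H\sigma$, where $F_0$ is $\mathcal F$-measurable and
$$(\mathbf H\sigma)(A,t)=\sum_{i\text{ active}}\sigma_{ij_1}a_i(A,t),\qquad a_i(A,t)=\sigma_{ij_2}\cdots\sigma_{ij_d}\,\phi(Z_{i,A},y_i;t),$$
$$\phi(z,y;t)=\frac{z_1}2\chi(t)\sum_{\pi\in\{\pm1\}^d}\pi_2\cdots\pi_d\,\Delta^d\mathbb 1\Big\{y<\sum_l\pi_lz_lt_l\Big\}.$$

**Lemma 5.** *Let $\phi,\phi'$ correspond to two independent active records. With constants depending only on $d$,*
$$|\phi|\le C,\quad\int\phi^2\le C\theta,\quad\sup_t\mathbb E\phi^2\le C\theta,\quad\mathbb E\int\phi^2\ge c\theta,\quad\mathbb E\Big(\int\phi\phi'\Big)^2\le C\theta^{d+2}.$$

*Proof.* Let $\gamma$ be the $d$th unit forward difference of $\mathbb 1\{x>0\}$. It is bounded and supported in $[-d,0]$. It is also the $(d-1)$th difference of $\mathbb 1_{(-1,0]}$, so it is orthogonal to polynomials of degree at most $d-2$.

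Write $t_-=(t_2,\dots,t_d)$. Almost everywhere, each of the $2^d$ terms of $\phi$ is a bounded multiple of
$$\chi(t)\,\gamma\{(t_1+u^Tt_--u_0)/\theta\},\qquad u=(\pi_1\pi_lz_l/z_1)_{l\ge2},\quad u_0=\pi_1y/z_1.$$
The vector $(u,u_0)\in\mathbb R^d$ is bounded and has a bounded density. The first three claims follow.

For the fourth, take $t\in[1,3/2]^d$ and suppose that $y-z^Tt\in[(d-1)z_1\theta,dz_1\theta)$. The term with all $\pi_l=1$ then contributes $z_1/2$, and the other terms vanish. This range of $y$ has probability at least $c\theta$.

For the last claim, let $\mathcal K$ be the inner product of two terms with parameters $(u,u_0)$ and $(u',u_0')$. Then $|\mathcal K|\le C\theta$, and $\mathcal K=0$ unless $|u_0-u_0'|\le C(\theta+\|u-u'\|)$.

If $\|u-u'\|>\theta$, replace $t_1$ by $x=t_1+u^Tt_--u_0$, which is confined to an interval of length $d\theta$. For fixed $x$, integrate $t_-$ along the direction $u'-u$. The second factor is a copy of $\gamma$ on the scale $\theta/\|u-u'\|$, while $\chi^2$ has bounded derivatives. Subtracting the Taylor polynomial of $\chi^2$ of degree $d-2$ gives $|\mathcal K|\le C\theta(\theta/\|u-u'\|)^d$. In all cases,
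$$|\mathcal K|\le C\theta\{1+\|(u,u_0)-(u',u_0')\|/\theta\}^{-d}.$$
Square this and integrate against the bounded density of $(u',u_0')$. ∎

**Step 5: the filtered score has many independent directions.** Regard $\mathbf H$ as a map from $\mathbb R^{mp_0}$ to the $L^2$ space with uniform measure in $A$ and Lebesgue measure on $Q$. The matrix $\mathbf W=\mathbf H^*\mathbf H$ is block diagonal, with one block for each $j_1$. The $(i,l)$ entry of a block is
$$p_0^{-d}\sum_{j_2,\dots,j_d}\int a_ia_l\,dt.$$
The trace of $\mathbf W$ is a sum of $m$ independent terms in $[0,C\theta]$, each with mean at least $c\theta$. Hence $\operatorname{tr}\mathbf W\ge cm\theta$ with probability tending to one.

Each diagonal entry is at most $C\theta/p_0$. For $i\ne l$, the $p_0^{d-1}$ summands of an entry carry orthogonal products of signs. By Lemma 5, that entry has second moment at most $C\theta^{d+2}p_0^{-d-1}$. Therefore
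$$\mathbb E(\operatorname{tr}\mathbf W^2\mid m)\le C(m\theta)^2\Big\{\frac1{mp_0}+\Big(\frac\theta{p_0}\Big)^d\Big\}.$$
Put $\Lambda=\min\{(4dc_0)^{-1},(4d\theta_0)^{-d}\}$. When $m\ge\sqrt n$, the expression in braces is at most $2/(\Lambda B)$. By Markov's inequality, there is an event $\mathcal E_1\in\mathcal F$, contained in the event of Step 3 and of probability at least $3/4-o(1)$, on which
$$\operatorname{tr}\mathbf W\ge cm\theta,\qquad(\operatorname{tr}\mathbf W)^2/\operatorname{tr}\mathbf W^2\ge c\Lambda B.$$
Here $c$ depends only on $d$.

We use Corollary 2.4 of Rudelson and Vershynin (2013). For a fixed matrix $\mathbf N$, a vector $\sigma$ of independent uniform signs and any fixed $x$, it gives
$$\Pr\{\|\mathbf N\sigma-x\|<\|\mathbf N\|_F/2\}\le2\exp(-c\|\mathbf N\|_F^2/\|\mathbf N\|^2),$$
where $\|\cdot\|_F$ is the Frobenius norm and $c$ is absolute.

The eigenvalues of $\mathbf W$ above $2\operatorname{tr}\mathbf W^2/\operatorname{tr}\mathbf W$ carry at most half of its trace. Let $\mathbf N$ be $\mathbf H$ followed by projection onto its remaining left singular vectors. Then $\|\mathbf N\|_F^2\ge\operatorname{tr}\mathbf W/2$ and $\|\mathbf N\|^2\le2\operatorname{tr}\mathbf W^2/\operatorname{tr}\mathbf W$. Thus on $\mathcal E_1$, for every $x\in L^2$,
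$$\Pr\{\|\mathbf H\sigma-x\|^2<\operatorname{tr}\mathbf W/8\mid\mathcal F\}\le2e^{-c\Lambda B}.\tag{S.14}$$

**Step 6: the contradiction.** The function $x_0=T\bar F-F_0$ is determined by $(M,\mathcal F)$. The operator $T$ uses boundedly many shifts and reflections. So (S.13) gives, at a uniform point $(A,t)$,
$$x_0-\mathbf H\sigma=T(\bar F-F)=o_p(\sqrt{m\theta}).$$
By Lemma 5, the fourth moment of $\mathbf H\sigma$ at such a point, given $m$, is at most $C(m\theta+m^2\theta^2)$. Also $m\theta\to\infty$ in probability.

Let $x$ be $x_0$ truncated at $\pm R_1\sqrt{m\theta}$. Pointwise,
$$|x-\mathbf H\sigma|\le\min\{|x_0-\mathbf H\sigma|,2R_1\sqrt{m\theta}\}+|\mathbf H\sigma|\,\mathbb 1\{|\mathbf H\sigma|>R_1\sqrt{m\theta}\}.$$
On $\{m\theta\ge1\}$, the expectation of $\|x-\mathbf H\sigma\|^2/(m\theta)$ is therefore at most $o(1)+C/R_1^2$. For a large constant $R_1$ and large $n$, the event
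$$\mathcal E_1\cap\{\|\mathbf H\sigma-x\|^2<\operatorname{tr}\mathbf W/8\}$$
has probability at least $1/2$.

If $\sigma$ were independent of $M$ given $\mathcal F$, this event would have probability at most $2e^{-c\Lambda B}$, by (S.14). The Kullback–Leibler divergence between the two laws is $I(M;\sigma\mid\mathcal F)$, which is at most $I(M;\mathcal D_1)$. The data processing inequality gives
$$B\log2\ge\tfrac12(c\Lambda B-\log2)-\log2.$$
Since $B\ge1$, this is false for large $\Lambda$. Taking $c_0$ and $\theta_0$ small in terms of $d$ completes the proof. ∎

### S4. Proof of Theorem 3

The protocol of Section 4 has length at most $B$. If $C_1h>1$, Theorem 1 suffices, so assume $C_1h\le1$. Then $\delta\le n^{-1/2}$. We have $p\ell^2=o(q)$, and $n\delta\|\tilde G_k-G_k\|\le q$ on $\mathcal E$. Except in the last display, the constants below do not depend on $C_1$.

The grid equals $\hat\alpha_{ILD}+\delta(\mathbb Z^d+U')$, where $U'=U-\hat\alpha_{ILD}/\delta$ modulo 1. The vector $U'$ is uniform and independent of the data. Given $U'$, we may therefore apply (S.8) at grid points.

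By (S.9), we can choose $R$ so that $\max_k\|\hat\alpha_{ILD}-\tilde\beta_{k,A}\|_\infty\le(R-2)/\sqrt n$ with probability at least $1-\eta/4$. On this event, every table for the true $A$ lies in the cube of half-width $2R/\sqrt n$ about $\hat\alpha_{ILD}$. This cube contains at most $T_0=\{5R/(C_1h)\}^d$ grid points.

By (S.8), the difference of $N_k$ between neighboring points of the cube has expected norm at most $Cq$ on $\mathcal E$. The sum of all these norms is thus $O_p(T_0q)$. By (S.7)–(S.9),
$$N_k(\hat\alpha_{ILD}+\delta U')=O_p(n^{1/4})=O_p(T_0q).$$
So the first entry of the table is also $O_p(T_0q)$. With probability at least $1-\eta/2$, all $K$ codes for $A$ then have length at most $C_\eta T_0$. Choose $C_1$ so that $C_\eta(5R/C_1)^d\le1/4$. These codes then fit in $\lfloor h^{-d}/2\rfloor=\lfloor B/(2p^d)\rfloor$ bits.

By Theorem 1 and (C5), $\hat\alpha_Q-\hat\alpha_{ILD}=o_p(\delta)$. With probability tending to one, $a^*$ is therefore one of the at most $3^d$ grid points within $\delta$ of $\hat\alpha_{ILD}$ in maximum norm. On the event above, these points lie in every table. Apply (S.8) to each of them, and use (S.7) and the rounding bound. This gives
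$$\sum_k\hat S_k(a^*)=n\sum_k\tilde G_k(a^*-\hat\alpha_{ILD})+O_p(q).$$
Hence, outside an event of probability $\eta/2+o(1)$,
$$\hat\alpha-\hat\alpha_{ILD}=O_p(q/n)=O_p\{C_1^{1/2}r_n(B)\}.\qquad∎$$

### S5. Proof of Theorem 4

We use the preprocessing idea of Portnoy and Koenker (1997). Each source sends $\tilde\beta$, the records with $|Y_i-X_i^T\tilde\beta|\le\ell/\sqrt n$, and the sum of $X_i\psi_i(\tilde\beta)$ over its other records. All numbers are rounded to multiples of $n^{-5}$. Apply (S.4) with $v$ the intercept direction and with the intercept shifted by $\pm\ell/\sqrt n$. It shows that $O(\ell\sqrt n)$ records are sent on $\mathcal E$, so $Cp\sqrt n\ell^2$ bits suffice.

The center replaces the loss of each unsent record by the linear function $\psi_i(\tilde\beta)(X_i^T\beta-Y_i)$. It knows the sum of these functions up to an additive constant. It then solves (2.1) with $\hat A$, which equals $A$ on $\mathcal E$. Before rounding, this convex surrogate equals $L$ wherever $\max_i|X_i^T(\beta-\tilde\beta)|\le\ell/\sqrt n$.

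By Lemma 2(ii) and (S.9),
$$\hat\beta-\tilde\beta=\Gamma(\hat\alpha_{ILD}-\tilde\beta_A)+O_p(\sqrt{p\ell}\,n^{-3/4}).$$
Moreover, $\max_i\|\Gamma^TX_i\|=O_p(\sqrt\ell)$ and $\|X_i\|\le\kappa\sqrt p$. So (C4) gives $\max_i|X_i^T(\hat\beta-\tilde\beta)|=O_p(\sqrt{\ell/n})$. Since $s\sqrt p=o(n^{-1/2})$, the surrogate equals $L$ on the ball of radius $R_2s$ about $\hat\beta$ with probability tending to one, for any fixed $R_2$.

Take $R_2$ large. By (S.5) and (S.7), the pooled loss has outward derivative at least $cns$ at feasible points whose distance from $(\hat\beta_1,\dots,\hat\beta_K)$ lies in $[R_2s/2,R_2s]$. On the feasible sphere of radius $R_2s$, it therefore exceeds its minimum by at least $cns^2\ge c/n$. Rounding preserves convexity and changes the surrogate by $O(pn^{-4})$ on this ball. Every minimizer of the rounded surrogate thus lies within $R_2s=R_2p\ell/n$ of the benchmark. ∎
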